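# The Consensus Value of Adapted Parameters in Heterogeneous Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous agents can align their parameters without communicating them, by feeding the diffusive coupling signal into an adaptation law. This paper asks which value they agree on. We consider undirected connected networks whose vector fields are linear in the parameters and globally Lipschitz in the state, and we assume that the initial average parameter gives contractive and persistently exciting dynamics. For all gains, the average parameter converges. Exact consensus follows whenever its limit has the same two properties, which is always true for a scalar parameter. In that case, for unequal agents starting from a common state, the agreed value is never the arithmetic mean. Its norm is larger, and tends to the *quadratic* mean of the initial parameters as the coupling vanishes. When tight communities are weakly linked, its norm tends to the quadratic mean of the community averages. The distance from the arithmetic mean is at most a constant times the polarization–disagreement index per agent. For a fixed adaptation gain and bounded heterogeneity, this constant does not depend on the network. Hence, for randomly placed parameters, the expected distance is $O(k^{-1/2})$ in the coupling gain $k$, uniformly over connected graphs of all sizes. The exponent is sharp.

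## I. Introduction

Cells in a tissue, animals in a herd, and people in a team differ from one another, yet they act together. A standard model is a network of heterogeneous systems with diffusive coupling. Exact synchronization of such a network requires a common internal model [1]. Strong coupling nevertheless keeps the agents near a solution of the *blended dynamics*, the average of their vector fields, provided that this average is contractive [2], [3].

Shim, Lee, and Anderson [4] let the agents acquire a common model by reusing the coupling signal. With edge weights $k_{ij}$, their system is

$$\dot x_i=\psi(x_i,t)\theta_i+u_i,\qquad \dot\theta_i=g\,\psi^T(x_i,t)u_i,\qquad u_i=\sum_{j=1}^N k_{ij}(x_j-x_i). \tag{1}$$

They treat scalar states on a fixed graph, with a large common weight $k$ and $g=1/\sqrt k$. Under contractivity and persistent excitation, they prove that the parameters converge to a common value close to their initial average.

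The same law appears in earlier work of Wang and Slotine [5], where some agents hold the true parameter. They give a Lyapunov function, which is our starting point, and use it to prove that bounded trajectories synchronize. They also remark that a group in which every agent adapts may settle on an unintended parameter, but they do not determine it. Leaderless learning of a group model with a different update law is studied in [6].

Because the parameters in (1) are never exchanged, nothing forces their average to be conserved. It is therefore natural to ask: *on which value do the agents agree?* This value determines the behavior of the group after adaptation. The only quantitative information that we know of is the strong-coupling estimate of [4].

We find that (1) takes arithmetic means across strong links and, in norm, quadratic means across weak links. Differences between weakly linked communities are thus converted into a larger common parameter, which can lie outside the convex hull of the initial ones. This resembles group polarization, in which a group becomes more extreme than its members were [7].

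We also bound the shift from the arithmetic mean by an index from opinion dynamics [8], with a constant that does not depend on the network. The threshold gain in [4] depends on the graph, and the concentration results of [9] for random linear networks rely on growing algebraic connectivity. For randomly placed parameters and a common initial state, one coupling gain turns out to serve all connected graphs with high probability.

As in [4], the vector fields have no unparametrized common part; this is essential for the quadratic mean. We allow any state dimension, any weights, and any $g>0$. In return, we require $\psi$ to be globally Lipschitz in the state.

The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$. For families of vectors $a=(a_1,\dots,a_N)$ and $b=(b_1,\dots,b_N)$, we write

$$\bar a=\frac1N\sum_i a_i,\qquad \tilde a_i=a_i-\bar a,\qquad \langle a,b\rangle=\frac1N\sum_i a_i^Tb_i,\qquad \|a\|=\langle a,a\rangle^{1/2}.$$

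Thus $\|a\|$ is the quadratic mean of $a$. A single vector is identified with a constant family, and $N\times N$ matrices act on the agent index.

## II. Main Results

Consider (1) with $N\ge2$, $x_i\in\mathbb R^n$, $\theta_i\in\mathbb R^p$, and $g>0$.

**Assumption 1.** *The weights satisfy $k_{ij}=k_{ji}\ge0$, and the edges of positive weight form a connected graph.*

Let $K$ be the weighted Laplacian, so that $u=-Kx$, and let $0<\lambda_2\le\dots\le\lambda_N$ be its nonzero eigenvalues. The setting of [4] is $K=k\mathcal L$, with $\mathcal L$ an unweighted Laplacian. Define

$$\mathcal E(a,b)=\langle a,Kb\rangle=\frac1N\sum_{i<j}k_{ij}(a_i-a_j)^T(b_i-b_j),\qquad \mathcal E(a)=\mathcal E(a,a).$$

**Assumption 2.** *The regressor $\psi$ is continuously differentiable, and $|\psi(y,t)-\psi(z,t)|\le\ell|y-z|$ for all $y,z,t$. Both $\psi$ and $\partial\psi/\partial t$ are bounded on bounded sets of states, uniformly in $t$.*

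We call $\vartheta\in\mathbb R^p$ *contractive* if, for some $c>0$,

$$(y-z)^T\big(\psi(y,t)-\psi(z,t)\big)\vartheta\le-c|y-z|^2,\qquad\forall y,z,t. \tag{2}$$

We call it *admissible* if, in addition, some solution of $\dot s=\psi(s,t)\vartheta$ is persistently exciting. This means that there are $c_1,\tau>0$ with

$$\int_{t_0}^{t_0+\tau}\psi^T(s(t),t)\,\psi(s(t),t)\,dt\ge c_1I_p,\qquad\forall t_0\ge0. \tag{3}$$

**Assumption 3.** *The initial average $\theta^*:=\bar\theta(0)$ is admissible.*

This corresponds to the contractivity and excitation hypotheses of [4]. Individual agents may be unstable. From now on, $c$ is the constant in (2) for $\theta^*$, and

$$S:=\|\tilde\theta(0)\|^2+g\,\mathcal E(x(0)),\qquad r:=\sqrt{|\theta^*|^2+S}.$$

For a common initial state, $S$ is the variance of the initial parameters and $r$ is their quadratic mean. Let $\mathcal C$ be the closed convex cone generated by the vectors $-(\psi(y,t)-\psi(z,t))^T(y-z)$.

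**Theorem 1.** *Under Assumptions 1–3, the solution of (1) exists for all $t\ge0$ and has the following properties.*

*(i) The average $\bar\theta(t)$ converges to a point $\theta_\infty\in\theta^*+\mathcal C$, and*

$$|\theta^*|\le|\theta_\infty|\le r,\qquad |\theta_\infty-\theta^*|\le\frac{\ell S}{2(c+\lambda_2)}. \tag{4}$$

*The first inequality is strict unless $S=0$.*

*(ii) If $\theta_\infty$ is admissible, then $\theta_i(t)\to\theta_\infty$ and $x_i(t)-s_\infty(t)\to0$ exponentially for all $i$, where $s_\infty$ is any solution of $\dot s_\infty=\psi(s_\infty,t)\theta_\infty$.*

*(iii) The limit $\theta_\infty$ is admissible in each of the following cases:*

- *(a) $p=1$;*
- *(b) $S/(c+\lambda_2)$ is below a positive threshold that depends only on $\psi$ and $\theta^*$;*
- *(c) every point of $\theta^*+\mathcal C$ of norm at most $r$ is admissible.*

On a fixed graph with $K=k\mathcal L$, the last bound in (4) is $O(1/k+g)$, so case (b) includes the regime of [4]. Section IV shows that case (c) covers the first example of [4] for all gains. It also shows that admissibility can be lost in general.

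To locate $|\theta_\infty|$ in the interval given by (4), we separate weak modes from strong ones. Fix $\varepsilon\ge0$, and let $P$ be the orthogonal projection onto the eigenvectors of $K$ with eigenvalues at most $\varepsilon$. Let $\kappa>0$ be a lower bound for the other eigenvalues, with $\kappa=\infty$ if there are none. Let $R$ be the largest effective resistance between two agents, that is, the smallest number such that $|a_i-a_j|^2\le RN\mathcal E(a)$ for all $a,i,j$.

**Theorem 2.** *Under Assumptions 1–3, the function $Z:=\|P\theta\|^2+g\,\mathcal E(Px)$ satisfies*

$$\int_0^\infty|\dot Z|\,dt\le S\left(\frac{\varepsilon}{c}+\frac{\ell r\,(1+2\sqrt{N\varepsilon R})}{\sqrt{c\kappa}}\right). \tag{5}$$

*If $\theta_\infty$ is admissible, then $\big||\theta_\infty|^2-Z(0)\big|$ obeys the same bound.*

Two special cases show what (5) means. In both, the graph and the initial condition are fixed, and $\theta_\infty$ is assumed admissible.

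First, let $K=k\mathcal L$ with $k\to0$ and $g$ fixed. Taking $\varepsilon=\lambda_N$, so that $P=I$, gives

$$|\theta_\infty|^2=\frac1N\sum_i|\theta_i(0)|^2+O(k). \tag{6}$$

For $p=1$, this identifies the limit as the quadratic mean, with the sign of $\theta^*$, whatever the regressor and the graph.

Second, partition the agents into connected communities of sizes $N_m$, with initial parameter averages $\theta^{(m)}$. Give internal edges the weight $k_{\rm in}\to\infty$ and the other edges the weight $k_{\rm out}\to0$. Weyl's inequalities allow $\varepsilon=O(k_{\rm out})$ and $\kappa$ proportional to $k_{\rm in}$. Moreover, $R\le N/k_{\rm out}$, and $P$ tends to averaging within communities. For a common initial state, we obtain

$$|\theta_\infty|^2\ \to\ \sum_m\frac{N_m}{N}|\theta^{(m)}|^2=|\theta^*|^2+\sum_m\frac{N_m}{N}|\theta^{(m)}-\theta^*|^2. \tag{7}$$

The variance within communities disappears, while the variance between them is added to $|\theta^*|^2$.

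Large sparse networks need not have a spectral gap. For them, the relevant quantity is

$$\mathcal I:=\big\langle\tilde\theta(0),(I+K)^{-1}\tilde\theta(0)\big\rangle .$$

This is the polarization–disagreement index of Musco, Musco, and Tsourakakis [8], divided by $N$ and summed over the components of the parameter.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $|\theta_i(0)-\theta^*|\le M$ for all $i$.*

*(i) There is a constant $C_0$, depending only on $\psi$, $\theta^*$, $\bar x(0)$, $g$, and $M$, such that*

$$\sup_{t\ge0}|\bar\theta(t)-\theta^*|\le C_0\big(\mathcal I+\|\tilde x(0)\|^2+\mathcal E(x(0))\big). \tag{8}$$

*(ii) If $\theta_\infty$ is admissible, then*

$$|\theta_\infty|-|\theta^*|\ge\frac{c\,\mathcal I}{2|\theta^*|\,\big(1+\ell r+\ell\sqrt{N\mathcal I}\big)}. \tag{9}$$

Note that $\mathcal I\le M^2$. For a common initial state and a given $N$, the shift $|\theta_\infty-\theta^*|$ is therefore comparable to $\mathcal I$, uniformly over all weights for which the limit is admissible. The upper bound is also uniform in $N$, which has the following consequence.

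**Corollary 4.** *In the setting of Theorem 3, let $K=k\mathcal L$, let the initial state be common, and assign a given list of initial parameters to the agents by a uniformly random permutation. Then*

$$\mathbb E\,|\theta_\infty-\theta^*|\le 2C_0M^2/\sqrt k. \tag{10}$$

*For each $\delta>0$, there is a threshold $k^*$, independent of $N$ and of the graph, such that for $k\ge k^*$ the agents reach exact consensus with $|\theta_\infty-\theta^*|\le\delta$, with probability at least $1-\delta$. The exponent in (10) cannot be improved.*

The following intuition underlies these results. The quantity $\|\theta\|^2+g\mathcal E(x)$ decreases at the rate $2g\|Kx\|^2$, which is quadratic in the weights. The average $\bar\theta$ moves at a rate comparable to $g\mathcal E(x)$, which is linear in the weights. Across weak links, agreement is therefore reached with almost no loss of $\|\theta\|^2=|\bar\theta|^2+\|\tilde\theta\|^2$. As the second term vanishes, the first must grow.

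## III. Proofs of Theorems 1–3

### A. Analytical Framework

Write $\psi_i=\psi(x_i,t)$ and $(\Psi b)_i=\psi_ib_i$. Then (1) reads

$$\dot x=\Psi\theta+u,\qquad\dot\theta=g\Psi^Tu,\qquad u=-Kx.$$

For every constant $\vartheta\in\mathbb R^p$, the Lyapunov function of [5] satisfies

$$\frac12\frac d{dt}\big(\|\theta-\vartheta\|^2+g\mathcal E(x)\big)=-g\|u\|^2+g\,\mathcal E(x,\Psi\vartheta). \tag{11}$$

There is no true parameter here, so we are free to choose $\vartheta$. The choice $\vartheta=0$ gives

$$\|\theta(t)\|^2+g\mathcal E(x(t))+2g\int_0^t\|u\|^2=r^2. \tag{12}$$

Thus $\|\theta\|\le r$. Since $\psi$ grows at most linearly, the solution exists for all time. For the choice $\vartheta=\theta^*$, condition (2) gives $\mathcal E(x,\Psi\theta^*)\le-c\,\mathcal E(x)$, and hence

$$g\int_0^\infty\big(\|u\|^2+c\,\mathcal E(x)\big)dt\le S/2. \tag{13}$$

Define $D:=g\int_0^\infty\mathcal E(x)\,dt$. Since $\|u\|^2\ge\lambda_2\mathcal E(x)$, we have $D\le S/(2(c+\lambda_2))$.

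Summing the adaptation laws edge by edge yields

$$\dot{\bar\theta}=-\frac gN\sum_{i<j}k_{ij}(\psi_i-\psi_j)^T(x_i-x_j)\in\mathcal C. \tag{14}$$

In particular, $|\dot{\bar\theta}|\le g\ell\,\mathcal E(x)$ and $\theta^{*T}\dot{\bar\theta}\ge gc\,\mathcal E(x)$. Hence $\bar\theta$ has a limit $\theta_\infty\in\theta^*+\mathcal C$, and

$$|\theta_\infty|-|\theta^*|\ge cD/|\theta^*|,\qquad\sup_{t\ge0}|\bar\theta(t)-\theta^*|\le\ell D. \tag{15}$$

Together with $|\bar\theta|\le\|\theta\|\le r$, this proves (4).

If $D=0$, all states coincide and all parameters are constant. The common state solves $\dot s=\psi(s,t)\theta^*$ and satisfies $\psi(s,t)\tilde\theta_i=0$. By part (a) of the next lemma, $\tilde\theta=0$, so $S=0$. This proves Theorem 1(i).

**Lemma 5.** *Under Assumption 2, the following hold.*

- *(a) If $\vartheta$ is admissible, every solution of $\dot s=\psi(s,t)\vartheta$ is bounded and persistently exciting.*
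- *(b) The admissible parameters form an open set.*
- *(c) If $p=1$, every positive multiple of an admissible parameter is admissible.*

The proof is in the Appendix. Theorem 1(iii) follows from this lemma and Theorem 1(i). For $p=1$, we use that $\theta^*\dot{\bar\theta}\ge0$.

### B. Exponential Convergence from Persistent Excitation

We prove Theorem 1(ii). In this subsection only, constants may depend on the network and on the solution.

For large $t$, the vectors $\bar\theta(t)$ satisfy (2) with a common constant $c'>0$. Since $|\dot{\bar x}-\psi(\bar x,t)\bar\theta|\le\ell r\|\tilde x\|$, we have

$$\frac d{dt}|\bar x-s_\infty|\le-c'|\bar x-s_\infty|+|\psi(s_\infty,t)|\,|\bar\theta-\theta_\infty|+\ell r\|\tilde x\|. \tag{16}$$

By (12) and (13), $\tilde x$ is bounded and square integrable, so $\bar x-s_\infty\to0$. It follows that $x$ and $\dot x$ are bounded, that $\psi(\bar x(t),t)$ has a bounded derivative, and that $\bar x$ satisfies (3) for suitable $c_1,\tau$.

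Let $Y=\|\tilde\theta\|^2+g\mathcal E(x)$. Because $\langle\tilde\theta,\dot{\bar\theta}\rangle=0$, identity (11) also holds with $\vartheta=\bar\theta(t)$. Thus $\dot Y\le-2gc'\mathcal E(x)$ for large $t$.

Fix a late window $J=[t_0,t_0+\tau]$, and put $d^2=\int_J\mathcal E(x)\,dt$. We have $\dot{\tilde\theta}=O(\|\tilde x\|)$ and $\dot{\tilde x}_i=\psi(\bar x,t)\tilde\theta_i+O(\|\tilde x\|)$. Therefore, on $J$,

$$q(t):=\tilde x_i(t_0)+\int_{t_0}^t\psi(\bar x(t'),t')\,\tilde\theta_i(t_0)\,dt'=\tilde x_i(t)+O(d).$$

In the norm of $L^2(J)$, this gives

$$\|q\|_{L^2}=O(d),\qquad\|\dot q\|_{L^2}\ge\sqrt{c_1}\,|\tilde\theta_i(t_0)|,\qquad\|\ddot q\|_{L^2}=O(|\tilde\theta_i(t_0)|).$$

We apply the standard interpolation inequality $\|\dot q\|_{L^2}\le\gamma\|\ddot q\|_{L^2}+C_\gamma\|q\|_{L^2}$ with $\gamma>0$ small. It yields $|\tilde\theta_i(t_0)|=O(d)$, and then $|\tilde x_i(t_0)|=O(d)$. Hence

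$$Y(t_0)\le C\big(Y(t_0)-Y(t_0+\tau)\big)$$

with $C$ independent of $t_0$, so $Y$ decays exponentially. By (14) and (16), so do $\bar\theta-\theta_\infty$ and $\bar x-s_\infty$. This completes the proof of Theorem 1.

### C. Near Conservation of the Weak Modes

We prove Theorem 2. The splitting into weak and strong modes is familiar from slow coherency [10]. Here we must control the exchange between them over an infinite horizon.

With $P^\perp=I-P$, differentiation gives

$$\begin{aligned}\frac{\dot Z}{2g}&=\langle\Psi P\theta,u\rangle-\langle Pu,\Psi\theta+u\rangle\\&=-\|Pu\|^2+\langle P^\perp\Psi P\theta,u\rangle-\langle P^\perp\Psi^TPu,\theta\rangle.\end{aligned} \tag{17}$$

We claim that every family $a=Pa$ satisfies

$$\|P^\perp\Psi a\|\le\mu\sqrt{\mathcal E(x)}\,\|a\|,\qquad\mu:=\frac{\ell(1+2\sqrt{N\varepsilon R})}{\sqrt\kappa}, \tag{18}$$

and that the same holds with $\Psi^T$ in place of $\Psi$.

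This is trivial if $P=I$. Otherwise, put $b_i=(\psi_i-\psi_1)a_i$. Multiplication by the single matrix $\psi_1$ commutes with $P$, so $P^\perp\Psi a=P^\perp b$. Since $\mathcal E(a)\le\varepsilon\|a\|^2$ and $\min_i|a_i|\le\|a\|$, the definition of $R$ gives

$$\max_i|a_i|\le(1+\sqrt{N\varepsilon R})\|a\|,\qquad\max_i|\psi_i-\psi_1|\le\ell\sqrt{RN\mathcal E(x)}.$$

From $b_i-b_j=(\psi_i-\psi_j)a_i+(\psi_j-\psi_1)(a_i-a_j)$, we then obtain

$$\sqrt\kappa\,\|P^\perp b\|\le\sqrt{\mathcal E(b)}\le\ell(1+2\sqrt{N\varepsilon R})\sqrt{\mathcal E(x)}\,\|a\|.$$

This proves (18). The argument for $\Psi^T$ is identical.

Since $\|Pu\|^2\le\varepsilon\mathcal E(x)$ and $\|\theta\|\le r$, equations (17) and (18) imply

$$|\dot Z|\le2g\varepsilon\,\mathcal E(x)+4g\mu r\|u\|\sqrt{\mathcal E(x)}\le2g\Big(\frac\varepsilon c+\frac{\mu r}{\sqrt c}\Big)\big(\|u\|^2+c\,\mathcal E(x)\big).$$

Integrating and using (13) proves (5). If $\theta_\infty$ is admissible, then $Z(t)\to|\theta_\infty|^2$ by Theorem 1(ii). This proves Theorem 2.

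### D. An Upper Bound Independent of the Network

We prove Theorem 3(i). By (15), it suffices to bound $D$. We compare the solution with an ideal, perfectly synchronized motion, in the spirit of the relative energy method [11]. We have no bound on individual states or parameters that is uniform in $N$, so the comparison is switched off for agents far from the ideal motion. Throughout, $C$ denotes constants that depend only on $\psi,\theta^*,\bar x(0),g,M$.

*The ideal motion.* Let $\dot s=\psi(s,t)\theta^*$ with $s(0)=\bar x(0)$, and write $\psi_s=\psi(s(t),t)$. By Lemma 5 and Assumption 2, $\psi_s$ and its derivative are bounded, and (3) holds. For a bounded regressor satisfying (3), the solution of

$$\dot\Phi=-g\psi_s^T\psi_s\Phi,\qquad\Phi(0)=I,$$

decays exponentially [12]. Choose $\nu>0$ such that $|\Phi|\le C\omega^2$, where $\omega(t)=e^{-\nu t}$. Put $\eta_i=\Phi\tilde\theta_i(0)$ and $v_i=\psi_s\eta_i$, so that

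$$|\eta_i|+|\dot\eta_i|+|v_i|\le C\omega^2.$$

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi(e)=1$ for $|e|\le1$ and $\chi(e)=0$ for $|e|\ge2$. Define

$$e_i=x_i-s,\qquad\chi_i=\chi(e_i),\qquad y_i=\chi_ie_i,\qquad m_i=\frac{|e_i|^2}{1+|e_i|^2},$$

$$\zeta_i=\theta_i-\theta^*-\chi_i\eta_i,\qquad w_i=u_i+v_i,\qquad\Delta_i=\psi_i-\psi_s.$$

In these variables,

$$\dot e_i=\Delta_i\theta^*+\psi_i\zeta_i+(\chi_i\psi_i-\psi_s)\eta_i+w_i. \tag{19}$$

*The relative energy.* Let

$$V=\tfrac12\|\zeta\|^2+\tfrac g2\mathcal E(x)-g\langle y,v\rangle.$$

Differentiating and using $\mathcal E(x,\Psi\theta^*)\le-c\,\mathcal E(x)$, we find

$$\dot V\le-gc\,\mathcal E(x)-g\langle y,\dot v\rangle+\frac1N\sum_iT_i,$$

where

$$T_i=-g|u_i|^2-g\chi_iu_i^T\psi_i\eta_i-\zeta_i^T\frac d{dt}(\chi_i\eta_i)-gv_i^T\dot y_i.$$

We claim that

$$T_i\le-\tfrac g2|w_i|^2-g\chi_iv_i^T\Delta_i\theta^*+C\omega^2(m_i+|\zeta_i|^2). \tag{20}$$

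Suppose first that $|e_i|\le1$. Then $\chi_i=1$, $\dot\chi_i=0$, and $\dot y_i=\dot e_i$. Substituting (19) and $\dot\eta_i=-g\psi_s^Tv_i$ gives

$$T_i/g=-|w_i|^2-w_i^T\Delta_i\eta_i-v_i^T\Delta_i\zeta_i-v_i^T\Delta_i\theta^*.$$

Since $|\Delta_i|^2\le2\ell^2m_i$, Young's inequality proves (20) in this case.

Suppose next that $|e_i|>1$, so that $m_i>1/2$. The last three terms of $T_i$ vanish when $|e_i|\ge2$. When $|e_i|<2$, we have $|\psi_i|\le C$, and (19) bounds these terms by

$$C\omega^2(1+|\zeta_i|)(1+|\zeta_i|+|w_i|)\le\tfrac g4|w_i|^2+C\omega^2(1+|\zeta_i|^2).$$

Moreover, $|u_i|^2\ge\frac34|w_i|^2-3|v_i|^2$ and $|\chi_iv_i^T\Delta_i\theta^*|\le C\omega^2$. This proves (20) in the second case.

*The terms linear in $e$.* Each of the quantities

$$\langle y,v\rangle,\qquad\langle y,\dot v\rangle,\qquad\frac1N\sum_i\chi_iv_i^T\Delta_i\theta^*$$

has the form $\langle\tilde\theta(0),q\rangle$ with $q_i=F(e_i,t)$. The function $F(\cdot,t)$ is the same for all agents, vanishes at $0$ and for $|e|\ge2$, and has Lipschitz constant at most $C\omega^2$. The Cauchy–Schwarz inequality for the matrix $I+K$ gives

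$$|\langle\tilde\theta(0),q\rangle|\le\sqrt{\mathcal I}\sqrt{\|q\|^2+\mathcal E(q)}\le C\omega^2\sqrt{\mathcal I}\sqrt{\bar m+\mathcal E(x)}. \tag{21}$$

Combining (20) and (21), we obtain

$$\dot V\le-gc\,\mathcal E(x)-\tfrac g2\|w\|^2+C\omega^2\big(\bar m+\|\zeta\|^2+\mathcal E(x)+\mathcal I\big). \tag{22}$$

*Closing the estimate.* To control $\bar m$, let

$$U=\frac1{2N}\sum_i\log(1+|e_i|^2)\ge\frac{\bar m}2.$$

The logarithm compensates for the linear growth of $\psi$. Indeed,

$$\frac{|e_i|(1+|\psi_i|)}{1+|e_i|^2}\le C\sqrt{m_i},\qquad|\chi_i\psi_i-\psi_s|\le C\sqrt{m_i}.$$

Hence (2) and (19) imply, for some constant $C_1>0$,

$$\begin{aligned}\dot U&\le-c\bar m+C\sqrt{\bar m}\,(\|\zeta\|+\|w\|)+C\omega^2\bar m\\&\le C_1(\|\zeta\|^2+\|w\|^2)+C\omega^2U.\end{aligned} \tag{23}$$

Set $W=V+\gamma\omega U+A\mathcal I$ with $\gamma=g/(2C_1)$. By (21) and Young's inequality, we can choose the constant $A$ so that

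$$W\ge\tfrac12\|\zeta\|^2+\tfrac g4\mathcal E(x)+\tfrac\gamma2\omega U+\mathcal I.$$

Since $\omega\le1$ and $\dot\omega\le0$, inequalities (22) and (23) give

$$\dot W\le-gc\,\mathcal E(x)+C\omega W.$$

The function $\omega$ is integrable, so Grönwall's inequality yields $D\le CW(0)$. Finally, $e(0)=\tilde x(0)$ and $|\zeta_i(0)|=(1-\chi_i(0))|\tilde\theta_i(0)|\le M|e_i(0)|$. Therefore

$$W(0)\le C\big(\mathcal I+\|\tilde x(0)\|^2+\mathcal E(x(0))\big),$$

which proves (8).

### E. The Lower Bound

We prove Theorem 3(ii), and we may assume $\mathcal I>0$. Put $H=(I+K)^{-1}$, $a=KHx$, $b=H\tilde\theta$, and

$$Q=\langle\tilde\theta,H\tilde\theta\rangle+g\langle x,KHx\rangle.$$

Then $Kx=a+Ka$, $\tilde\theta=b+Kb$, and $\bar b=0$. Also,

$$\|a\|^2+\mathcal E(a)=\langle a,Kx\rangle\le\mathcal E(x),\qquad\|b\|^2+\mathcal E(b)\le Q. \tag{24}$$

Differentiating $Q$ gives

$$\frac{\dot Q}{2g}=\big[\mathcal E(\Psi^Ta,b)-\mathcal E(a,\Psi b)\big]+\mathcal E(Hx,\Psi\bar\theta)-\langle a,Kx\rangle.$$

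The last two terms together are at most $(1+\ell r)\mathcal E(x)$ in absolute value. In the bracket, the edge $\{i,j\}$ contributes $k_{ij}/N$ times

$$a_j^T(\psi_i-\psi_j)(b_i-b_j)-(a_i-a_j)^T(\psi_i-\psi_j)b_j.$$

Using $|a_j|\le\sqrt N\|a\|$, $|b_j|\le\sqrt N\|b\|$, and (24), we bound the absolute value of the bracket by

$$\ell\sqrt{N\mathcal E(x)}\Big(\|a\|\sqrt{\mathcal E(b)}+\|b\|\sqrt{\mathcal E(a)}\Big)\le\ell\sqrt{NQ}\;\mathcal E(x).$$

Thus $\dot Q\ge-2g(1+\ell r+\ell\sqrt{NQ})\,\mathcal E(x)$.

We have $Q(0)\ge\mathcal I$, and $Q\to0$ by Theorem 1(ii). Integrating from the last time at which $Q=\mathcal I$ gives

$$\mathcal I\le2\big(1+\ell r+\ell\sqrt{N\mathcal I}\big)D.$$

With (15), this proves (9).

## IV. Case Study

Consider the first example of [4], in which $\psi(x,t)=[-x,\ \sin t]$ and $\theta_i=(\alpha_i,\beta_i)$. A parameter $(\alpha,\beta)$ is contractive exactly when $\alpha>0$. Its periodic solution is then

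$$s(t)=\beta\,\frac{\alpha\sin t-\cos t}{1+\alpha^2}, \tag{25}$$

so it is admissible exactly when $\alpha>0$ and $\beta\ne0$. The cone $\mathcal C$ is the nonnegative $\alpha$-axis. By Theorem 1, exact consensus is reached for all weights, all $g>0$, and all initial conditions whose average $\theta^*=(\alpha^*,\beta^*)$ is admissible.

The limit can be computed. Equation (14) gives $\beta_\infty=\beta^*$ and $\alpha_\infty=\alpha^*+D$. Moreover, $g\int_0^\infty\|u\|^2=\lambda D$ for some $\lambda\in[\lambda_2,\lambda_N]$. Letting $t\to\infty$ in (12) and solving for $\alpha_\infty$, we obtain

$$\alpha_\infty=\sqrt{(\alpha^*+\lambda)^2+S}-\lambda. \tag{26}$$

On a complete graph with weight $k$, we have $\lambda=kN$, so (26) is a closed formula for all gains. This includes the three-agent ring simulated in [4].

The placement of the parameters can matter even when no individual link is weak. Join two complete graphs of $N/2$ agents by one edge, and give every edge the same weight $k$. Fix $k$, $g$, and a common initial state. Let half of the agents start with the parameter $(3,1)$ and the other half with $(3,9)$, so that $\theta^*=(3,5)$ and $S=16$. Here

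$$\lambda_2\le4k/N,\qquad\lambda_3\ge kN/2,\qquad R\le3/k.$$

The first bound comes from the test vector equal to $\pm1$ on the two cliques, and the second from deleting the joining edge.

If the parameters are placed at random, then $\mathbb E\,\mathcal I=O(1/N)$ by (28) below. Theorem 3 gives $\theta_\infty\to(3,5)$ in probability as $N\to\infty$.

If instead each clique holds one type, take $\varepsilon=4k/N$ and $\kappa=kN/2$. Then $\|P^\perp\theta(0)\|^2\le\mathcal E(\theta(0))/\kappa\to0$, and Theorem 2 gives $|\theta_\infty|^2\to50$. Hence $\theta_\infty\to(5,5)$. Every agent began with damping $3$, yet a large group agrees on damping close to $5$, however large the fixed gain $k$ is.

The same effect can destroy excitation. Take $\psi=[-x,\ \sin t,\ h(x)]$, where $h$ is smooth, has a small Lipschitz constant, and vanishes exactly on $[-1.2,1.2]$. On a fixed graph with small $k$, start from a common state with equally many parameters $(3,1,0)$ and $(3,9,0)$. The average $(3,5,0)$ is admissible, because (25) has amplitude $5/\sqrt{10}>1.2$.

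By (14), the second component of $\theta_\infty$ is $5$ and the third is small. If $\theta_\infty$ were admissible, (5) would place its first component near $5$. But then (25), with amplitude near $5/\sqrt{26}<1.2$, would be a solution along which $h$ vanishes, contradicting Lemma 5(a). Admissibility of the limit therefore does not follow from Assumptions 1–3 alone.

## V. Conclusion

Adaptation through the coupling signal does not compute the arithmetic mean. Under our assumptions, when the limit remains admissible, the variance between weakly linked communities is added to the squared norm of the common parameter. When the parameters are randomly placed and the initial state is common, the blended dynamics is nearly preserved with high probability, by a gain that does not depend on the network. We have not determined the direction of $\theta_\infty$ for general regressors with $p\ge2$, nor whether the term $\sqrt{N\mathcal I}$ can be removed from (9).

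## Appendix: Proof of Lemma 5

Let $\vartheta$ satisfy (2) with constant $c_\vartheta$, and let $\dot s=\psi(s,t)\vartheta$. If $\dot z=\psi(z,t)\vartheta+d(t)$, then almost everywhere

$$\frac d{dt}|z-s|\le-c_\vartheta|z-s|+|d|. \tag{27}$$

(a) Taking $z=0$ and $d=-\psi(0,t)\vartheta$ shows that $s$ is bounded. Taking $d=0$ shows that any two solutions converge to each other. If one solution satisfies (3), every solution therefore satisfies it for large $t_0$ with $c_1/2$. Enlarging $\tau$ extends this to all $t_0\ge0$.

(b) If $|\vartheta'-\vartheta|\le c_\vartheta/(2\ell)$, then $\vartheta'$ is contractive. Let $z$ be its solution with $z(0)=s(0)$. Then (27) holds with

$$|d|\le\big(|\psi(s,t)|+\ell|z-s|\big)|\vartheta'-\vartheta|,$$

so $\sup_t|z-s|=O(|\vartheta'-\vartheta|)$. Thus $z$ satisfies (3) with $c_1/2$ when $\vartheta'$ is close enough to $\vartheta$.

(c) A positive multiple $\vartheta'$ of $\vartheta$ is contractive. Suppose that a solution $z$ for $\vartheta'$ is not persistently exciting. Since $p=1$, for every $T>0$ there is an interval of length $2T$ on which $\int|\psi(z,t)|^2dt\le1/T$. Apply (27) with $d=\psi(z,t)(\vartheta'-\vartheta)$. Since $z$ and $s$ are bounded, the $L^2$ norm of $z-s$ on the second half of this interval is $O(e^{-c_\vartheta T}+T^{-1/2})$. Hence the integral of $|\psi(s,t)|^2$ over that half tends to zero as $T\to\infty$. This contradicts (3) for $s$. ∎

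## Appendix: Proof of Corollary 4

Let $G=(I+K)^{-1}-\frac1N1_N1_N^T$, where $1_N$ is the vector of ones. Under a uniform permutation,

$$\mathbb E\,\tilde\theta_i^T(0)\tilde\theta_j(0)=\frac{NS}{N-1}\Big(\delta_{ij}-\frac1N\Big).$$

Therefore

$$\mathbb E\,\mathcal I=\frac{S}{N-1}\operatorname{tr}G=\frac S{N-1}\sum_{j=2}^N\frac1{1+\lambda_j}. \tag{28}$$

Let $q$ be the $i$th column of $G$. Its entries sum to zero, and $q^T(I+K)q=q_i=G_{ii}>0$. Choose a simple path from $i$ to an agent at which $q\le0$. Telescoping $\max\{q,0\}^2$ along this path and applying the Cauchy–Schwarz inequality gives

$$q_i^2\le2\sqrt{q^Tq}\,\sqrt{q^T\mathcal Lq}\le\frac{q^T(I+k\mathcal L)q}{\sqrt k}=\frac{q_i}{\sqrt k}.$$

Hence $\operatorname{tr}G\le N/\sqrt k$ and $\mathbb E\,\mathcal I\le2M^2/\sqrt k$. With (8), this proves (10). The statement about $k^*$ follows from Markov's inequality, Lemma 5(b), and Theorem 1(ii).

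For sharpness, take a path with $N$ even and $k=N^2$. Let $\theta_i(0)=\theta^*+\sigma_iv$, where $\sigma$ is a uniformly random sign vector with zero sum. Fix $v\ne0$ so small that Theorem 1(iii)(b) always applies. The vector $\varphi_i=\sqrt2\cos(\pi(i-\frac12)/N)$ is an eigenvector of $K$, with $\|\varphi\|=1$ and eigenvalue at most $\pi^2$. Thus

$$N\mathcal I\ge\frac{|v|^2}{1+\pi^2}\,N\langle\sigma,\varphi\rangle^2.$$

Both $\sigma$ and $\varphi$ are centered, normalized, and uniformly bounded. The permutation central limit theorem [13] then shows that $\sqrt N\langle\sigma,\varphi\rangle$ converges in law to a standard normal variable. So, for large $N$, we have $N\mathcal I\ge|v|^2/(1+\pi^2)$ with probability at least $1/4$. The right side of (9) is increasing in $\mathcal I$. It follows that $\mathbb E\,|\theta_\infty-\theta^*|\ge c_2/N=c_2/\sqrt k$ for some $c_2>0$ independent of $N$. ∎

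## References

[1] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, pp. 1068–1074, 2011.

[2] J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo, "Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents," *IEEE Trans. Automatic Control*, vol. 61, pp. 3096–3102, 2016.

[3] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 108952, 2020.

[4] H. Shim, J. G. Lee, and B. D. O. Anderson, "Adaptation of parameters in heterogeneous multi-agent systems," arXiv:2509.00801, 2025.

[5] W. Wang and J.-J. E. Slotine, "Adaptive synchronization in coupled dynamic networks," arXiv:nlin/0403030, 2004.

[6] S. Baldi and P. Frasca, "Leaderless synchronization of heterogeneous oscillators by adaptively learning the group model," *IEEE Trans. Automatic Control*, vol. 65, pp. 412–418, 2020.

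[7] S. Moscovici and M. Zavalloni, "The group as a polarizer of attitudes," *J. Personality and Social Psychology*, vol. 12, pp. 125–135, 1969.

[8] C. Musco, C. Musco, and C. E. Tsourakakis, "Minimizing polarization and disagreement in social networks," arXiv:1712.09948, 2017.

[9] H. Min, R. Pates, and E. Mallada, "Coherence and concentration in tightly-connected networks," arXiv:2101.00981, 2021.

[10] J. H. Chow and P. V. Kokotović, "Time scale modeling of sparse dynamic networks," *IEEE Trans. Automatic Control*, vol. 30, pp. 714–722, 1985.

[11] C. M. Dafermos, "The second law of thermodynamics and stability," *Arch. Rational Mechanics and Analysis*, vol. 70, pp. 167–179, 1979.

[12] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Automatic Control*, vol. 22, pp. 83–88, 1977.

[13] A. Wald and J. Wolfowitz, "Statistical tests based on permutations of the observations," *Ann. Mathematical Statistics*, vol. 15, pp. 358–372, 1944.
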